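# Estimating an error variance from singular blocks: minimax rate and exact asymptotic risk

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix is observed with independent Gaussian errors of unknown variance σ². Its mean splits into $s$ given orthogonal blocks, each known only to be rank deficient. Pooling the smallest singular values of the blocks is inconsistent when the blocks are many and small. This paper determines how well σ² can be estimated when the rank bounds are known and do not exceed a fixed $r$. The number of blocks, their dimensions and the size of the signal are unrestricted. For blocks of size $t\times q$ and rank at most $r$, the minimax relative error has order $(tq)^{-1/2}s^{-1/(2r+2)}$. One equation gives the order for unequal sizes and ranks. When the rank bound $r\ge1$ is common and no block dominates, the normalized minimax risk under bounded continuous loss converges to that of estimating $z\ge0$ from a single $N(z^{r+1},1)$ observation.

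**Keywords** Total least squares · Smallest singular values · Incidental parameters · Moment matching · Limit experiment

## 1 Introduction

Let the $p\times q$ observation matrix satisfy

$$Y=M+\sigma G,\tag{1}$$

where $M$ and $\sigma>0$ are unknown and $G$ is *standard*, meaning that its entries are independent $N(0,1)$ variables. Let $P_1,\dots,P_s$ be known, mutually orthogonal projections of ranks $t_1,\dots,t_s$ that sum to $I_p$. Beran (2008) estimates $M$ by shrinking the singular values $\hat l_{k1}\ge\hat l_{k2}\ge\cdots$ of each $P_kY$. This requires an estimate of $\sigma^2$, and model (1) leaves no residuals. One of his proposals is

$$\hat\sigma^2_{\rm ssv}=p^{-1}\sum_{k=1}^s\hat l_{kq}^2 .\tag{2}$$

He proves it consistent when $s$ and $q$ are fixed, the signal-to-noise ratio is bounded, and every $P_kM$ is nearly singular.

We ask how much the singularity of the components reveals about $\sigma^2$, and in particular whether the information accumulates as $s$ grows. Write $P_k=U_kU_k'$ with $U_k'U_k=I_{t_k}$. The *blocks* $Y_k=U_k'Y=M_k+\sigma G_k$ are independent $t_k\times q$ matrices. Our only assumption on the mean is that

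$$\operatorname{rank}(M_k)\le r_k<\min\{t_k,q\},\qquad r_k\le r,\qquad 1\le k\le s,\tag{3}$$

with the $r_k$ known. When $r_k=q-1$, each block is a total least squares problem with its own unknown linear relation. The $M_k$ are incidental parameters in the sense of Neyman and Scott (1948). Section 2.3 shows that, for blocks of a fixed size, (2) is inconsistent and no blockwise bias correction repairs it.

*The rate.* Put $m_k=r_k+1$, and define $\epsilon>0$ by

$$\sum_{k=1}^sJ_k\,\epsilon^{2m_k}=1,\qquad J_k=\frac1{m_k+1}\binom{t_k}{m_k}\binom{q}{m_k}.\tag{4}$$

Sections 3 and 4 prove that the minimax value of $|\hat\sigma^2/\sigma^2-1|$, at any fixed confidence level above one half, has order $\epsilon$. The constants depend only on $r$ and the level. For a common rank bound $r$,

$$\epsilon\asymp q^{-1/2}\Big(\sum_{k=1}^s t_k^{\,r+1}\Big)^{-1/(2r+2)}.\tag{5}$$

The effective number of rows is thus the $\ell_{r+1}$ norm of the block sizes. For $s$ blocks of size $t\times q$, the rate is $(tq)^{-1/2}s^{-1/(2r+2)}$. If $i$ singular values of each $M_k$ are large, the same estimator attains $(tq)^{-1/2}s^{-1/(2r+2-2i)}$, which is again optimal.

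*The exact risk.* The constants in (4) are those of a limit experiment. Let $\ell$ be bounded, continuous and nondecreasing on $[0,\infty)$, with $\ell(0)=0$. Define

$$R_m(\ell)=\inf_{\hat z}\ \sup_{z\ge0}\ \mathrm E_z\,\ell(|\hat z-z|),\tag{6}$$

where $\hat z$ is a possibly randomized estimator based on one $N(z^m,1)$ observation. Suppose that all $r_k$ equal a fixed $r\ge1$ and that every term of the sum in (5) is asymptotically negligible relative to the sum. Section 5 proves that the minimax risk for the loss $\ell(|\hat\sigma^2/\sigma^2-1|/\epsilon)$ then converges to $R_{r+1}(\ell)$.

*Earlier work.* Variance estimators based on singular values appear in Gleser (1981), Shabalin and Nobel (2013), Gavish and Donoho (2014) and Azadkia (2018). Their accuracy comes from the size of a single matrix. Closer to our method is the estimator of Lindsay (1989) for the common variance of a finite Gaussian mixture, which is the first root of a deconvolved moment determinant. Wu and Yang (2020) obtained for it the rate $n^{-1/(2k)}$ with $k$ bounded atoms. Kukush et al. (2004) used noise-corrected polynomials to fit a quadric consistently. Thépaut and Verzelen (2021) used Hermite polynomials and moment matching to study Schatten norms when $\sigma$ is known. We borrow these devices. In (3), however, the means are unbounded, range over a whole determinantal variety, and need not lie in the same space. To our knowledge, neither the rate (4) nor the limit (6) has been found before.

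*Notation.* The Frobenius norm is $|\cdot|$, and $\|\cdot\|_2,\|\cdot\|_4$ are norms of random variables. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ unless stated otherwise. Number the blocks so that $t_1$ is largest, and put

$$h_k=(t_kq)^{1/2},\qquad a_k=J_k^{1/2}\epsilon^{m_k}.\qquad\text{Then}\quad \sum_k a_k^2=1,\quad a_k\asymp(\epsilon h_k)^{m_k}.\tag{7}$$

## 2 Unbiased estimating equations

This section builds, from one block, a random polynomial in a trial variance $v$. Its mean vanishes at $v=\sigma^2$ and is positive just below $\sigma^2$. Its variance is bounded whatever the signal. We drop the index $k$ and transpose the block if necessary, so that $t\ge q\ge m$.

### 2.1 A determinantal equation

Let $\Delta$ be the Laplacian on $t\times q$ matrices. For a polynomial $f$ and $w\ge0$, we have $(e^{w\Delta/2}f)(M)=\mathrm Ef(M+w^{1/2}G)$. The *Fock norm* of $f(X)=\sum f_\alpha X^\alpha$ is defined by $\|f\|_*^2=\sum\alpha!f_\alpha^2$. It is invariant under orthogonal changes of variables. Orthogonality of the Hermite polynomials gives, for real $\beta$,

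$$\big\|(e^{-\beta^2\Delta/2}f)(M+\beta G)\big\|_2=\|f(M+\beta\,\cdot)\|_* .\tag{8}$$

Centering the variable on the left corresponds to deleting the constant term on the right. We also use the equivalence of $\|\cdot\|_4$ and $\|\cdot\|_2$ on Gaussian polynomials of bounded degree (Janson 1997, Theorem 5.10).

Let $e_j(X)$ be the sum of the squared $j\times j$ minors of $X$. It is the $j$th elementary symmetric function of the squared singular values. Minors are harmonic, so

$$\tfrac12\Delta e_j=(t-j+1)(q-j+1)e_{j-1}.$$

Distinct squared minors share no monomial. Cayley's identity $\det(\partial)\det^n=n(n+1)\cdots(n+m-1)\det^{n-1}$ therefore yields $\|e_m\|_*^2=m!(m+1)!\binom tm\binom qm$. Define

$$D(X,w)=\frac{e^{w\Delta/2}e_m(X)}{\|e_m\|_*}=\frac1{\|e_m\|_*}\sum_{j=0}^m j!\binom{t-m+j}{j}\binom{q-m+j}{j}w^je_{m-j}(X).\tag{9}$$

Then

$$\mathrm E\,D(Y,-v)=D(M,\sigma^2-v).\tag{10}$$

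The polynomial $D(M,\cdot)$ has nonnegative coefficients and leading coefficient $J^{1/2}$. Its constant term is zero because $e_m(M)=0$.

Our estimators are scale equivariant, so we take $\sigma=1$ in analyzing them. Let $l_1\ge l_2\ge\cdots$ be the singular values of $M$, and let $x_j=l_j^2/h$. Note that $x_m=0$. Comparison of coefficients shows that, for $\delta\ge0$,

$$D(M,\delta)\asymp\Pi(\delta h),\qquad\text{where }\ \Pi(y)=\prod_{j=1}^m(x_j+y).\tag{11}$$

**Lemma 1** *For all real $\beta$ and $\delta$,*

$$\|D(M+\beta\,\cdot,\delta)\|_*\le C\,\Pi(|\delta|h+\beta^2).$$

*If $x_1\le1$, then $\|D(M+\cdot,0)-D(\cdot,0)\|_*\le Cx_1^{1/2}$.*

*Proof* We may take $M$ diagonal. For $A\subset\{1,\dots,m-1\}$, let $l_A=\prod_{i\in A}l_i$. Let $R$ and $S$ be sets of $j\le m$ rows and columns. The corresponding minor of $M+\beta X$ is

$$\sum_{A\subset R\cap S}\pm\, l_A\,\beta^{j-|A|}\det X_{R\setminus A,\,S\setminus A}.$$

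Hence

$$e_j(M+\beta X)=\sum_{A,\tilde A}l_Al_{\tilde A}\,\beta^{2j-|A|-|\tilde A|}Q_{A\tilde A}(X).$$

Here $Q_{A\tilde A}$ is a signed sum of products of two minors, one product for each pair $R,S\supset A\cup\tilde A$. There are at most $h^{2(j-|A\cup\tilde A|)}$ pairs. Every monomial in the product for $(R,S)$ involves exactly the rows $R\setminus(A\cap\tilde A)$ and the columns $S\setminus(A\cap\tilde A)$. The products are therefore orthogonal, and

$$\|Q_{A\tilde A}\|_*\le Ch^{j-|A\cup\tilde A|}\le Ch^{j-(|A|+|\tilde A|)/2}.$$

Summation gives $\|e_j(M+\beta\,\cdot)\|_*\le Ch^j\prod_{i\le j}(x_i+\beta^2)$. Inserting this in (9) proves the first assertion.

For the second, take $j=m$ and $\beta=1$. The term with $A=\tilde A=\emptyset$ is $e_m(X)$. Every other term has norm at most $Ch^mx_1^{1/2}$. □

### 2.2 Weights that preserve unbiasedness

The variance of $D(Y,-v)$ is unbounded in $M$, so a few strong blocks could overwhelm a sum of such terms. Dividing by a function of $Y$ would in general destroy (10). Instead we add and subtract artificial noise, as in Rasines and Young (2023), to make two copies of $Y$ that are independent when $v=\sigma^2$.

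Let $B\ge1$, and let $v_0$ be a preliminary value of the variance, treated here as nonrandom, with

$$e^{-B/h}\le v_0\le1.\tag{12}$$

For a tuning constant $\Lambda$, define

$$\eta(X)=\prod_{j<m}\Big(1+\frac{[\,l_j^2(X)-2v_0t\,]_+}{\Lambda v_0h}\Big)^{-1},\tag{13}$$

$$g(v)=\mathrm E_Z\Big[\eta\big(Y-v_0^{1/2}Z\big)\,D\big(Y+vv_0^{-1/2}Z,\,-v-v^2/v_0\big)\Big].\tag{14}$$

The expectation is over an independent standard matrix $Z$, with $Y$ held fixed. Thus $g$ is a polynomial in $v$ of degree at most $2m$. Write $\bar\eta=\mathrm E\,\eta(Y-v_0^{1/2}Z)$.

**Lemma 2** *Assume* (12). *There are constants $\Lambda_0,c,C$, depending only on $r$ and $B$, with the following property. If $\Lambda\ge\Lambda_0$, $\delta=1-v$ and $y=|\delta|h\le B$, then*

$$|\mathrm Eg(v)-\bar\eta D(M,\delta)|\le\tfrac12(y/B)^{1/2}\,\bar\eta D(M,|\delta|),\tag{15}$$

$$\bar\eta D(M,|\delta|)\ge c\,y\prod_{j<m}\min\{1,x_j+y\},\tag{16}$$

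$$\|g(v)\|_2\le C\Lambda^r,\tag{17}$$

$$|\bar\eta-1|+\|g(1)-D(G,-1)\|_2\le C\Lambda^{-1/2}+C\Lambda^r\min\{1,x_1\}^{1/2}.\tag{18}$$

*Proof* Take $\Lambda_0\ge\max\{4,e^B\}$, so that $\Lambda v_0\ge1$. Write $Y-v_0^{1/2}Z=M+bW$, where $b^2=1+v_0\le2$ and $W$ is standard. Let $\eta$ denote the weight at this matrix, and put $\omega=\prod_{j<m}(1+x_j/(\Lambda v_0))^{-1}$. We first show that

$$\|\eta/\omega-1\|_4\le C\Lambda^{-1/2}.\tag{19}$$

Let $P$ project onto the column space of $M$, and let $\rho=\Lambda^{-1/2}$. Then

$$(M+bW)'(M+bW)-2v_0tI=M'M+b(M'W+W'M)+b^2(W'W-tI)+(1-v_0)tI.$$

In the semidefinite order, $\pm b(M'W+W'M)\preceq\rho M'M+2\rho^{-1}W'PW$. Also $(1-v_0)t\le Bh$. By Weyl's monotonicity theorem, $\hat x_j=[l_j^2(M+bW)-2v_0t]_+/h$ satisfies

$$|\hat x_j-x_j|\le\rho x_j+U/\rho,\qquad U=B+2h^{-1}\big(|PW|^2+\|W'W-tI\|_{\rm op}\big).$$

The variable $|PW|^2$ is chi-squared with at most $rh$ degrees of freedom. Except with probability $2e^{-u^2/2}$, all singular values of $W$ lie within $q^{1/2}+u$ of $t^{1/2}$ (Davidson and Szarek 2001, Theorem II.13). Each moment of $U$ is therefore bounded uniformly in $t,q,M$.

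Since $\rho\le1/2$, we obtain $|\hat x_j-x_j|\le2\rho\hat x_j+2U/\rho$. Hence

$$\Big|\frac{\Lambda v_0+x_j}{\Lambda v_0+\hat x_j}-1\Big|\le2\rho(1+U/v_0).$$

Multiplying the ratios over $j<m$ proves (19). For $\Lambda_0$ large, it follows that $\bar\eta\ge\omega/2$. This and (11) give (16), because $(x+y)/(1+x)\ge\frac12\min\{1,x+y\}$.

Let $V$ be the second factor in (14). Its matrix argument has mean $M$ and entry variance $1+v^2/v_0$. The entrywise covariance of that argument with $W$ is $\beta=\delta/b$. Consequently

$$\mathrm EV=D(M,\delta),\qquad \mathrm E(V\mid W)=\big(e^{-\beta^2\Delta/2}D(\cdot,\delta)\big)(M+\beta W).$$

Put $\beta_0=(By)^{1/2}$, so that $|\beta|\le y\le\beta_0$. Replacing $\beta_0$ by $\beta$ shrinks every nonconstant term of $D(M+\beta_0\,\cdot,\delta)$ by a factor of modulus at most $(y/B)^{1/2}$. By (8) and Lemma 1, the standard deviation of $\mathrm E(V\mid W)$ is at most $C(y/B)^{1/2}\Pi(y)$. Since $\eta$ is a function of $W$, (19) gives

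$$|\operatorname{cov}(\eta,V)|\le C\Lambda^{-1/2}(y/B)^{1/2}\,\omega\,\Pi(y).$$

For $\Lambda_0$ large, this implies (15).

Equation (8) and Lemma 1 also give $\|V\|_4\le C\Pi(1)$. Hence $\|g(v)\|_2\le C\omega\Pi(1)\le C\Lambda^r$, which is (17).

For $x_1>1$, (18) follows from (17). Suppose that $x_1\le1$. At $v=1$ we have $\mathrm E_ZV=D(Y,-1)$, so (19) gives $\|g(1)-\omega D(Y,-1)\|_2\le C\Lambda^{-1/2}$. Moreover $1-\omega\le rx_1$, and Lemma 1 gives $\|D(Y,-1)-D(G,-1)\|_2\le Cx_1^{1/2}$. These bounds and (19) prove (18). □

### 2.3 Remarks on pooled estimators

*Remark 1* Let $M=0$ and $t_k=t\ge q\ge2$. Then $\hat l_{kq}^2$ is at most the smaller of the squared lengths of two columns of $Y_k$. Hence $\mathrm E\hat\sigma^2_{\rm ssv}\le\sigma^2(1-ct^{-1/2})$. For fixed $t$, estimator (2) converges to the wrong value as $s\to\infty$.

*Remark 2* No integrable function of one block is unbiased for $\sigma^2$ over all $\sigma$ and all means of rank at most one. Its expectation $u(M,\sigma^2)$ would satisfy the heat equation $\partial u/\partial\sigma^2=\frac12\Delta u$. At $M=0$ the left side is 1. The right side is 0, because a matrix with one nonzero entry has rank one. Thus, for equal blocks with $r\ge1$, no average $s^{-1}\sum f(Y_k)$ of an integrable $f$ is consistent throughout (3).

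## 3 An adaptive estimator

This section pools the estimating equations and takes the first trial variance that they fail to reject. The largest block supplies the preliminary value.

### 3.1 Construction and error bound

In the notation of Sect. 2, applied to block 1, put

$$\bar\sigma^2=\frac{\sum_{j\ge m}l_j^2(Y_1)}{t(q-m+1)},\qquad v_0=e^{-B/(2h_1)}\bar\sigma^2.\tag{20}$$

**Lemma 3** *For each $\alpha\in(0,1)$ there is $B=B(r,\alpha)\ge1$ such that $e^{-B/h_1}\le v_0/\sigma^2\le1$ with probability at least $1-\alpha/2$.*

*Proof* Let $\sigma=1$, and drop the block index. Let $V_0$ have $q-m+1$ orthonormal columns in the null space of $M$, and let $P$ project onto the column space of $M$. Ky Fan's principle and the inequality $Y'Y\succeq G'(I-P)G$ give

$$|G|^2-|PG|^2-(m-1)\|G\|_{\rm op}^2\le\sum_{j\ge m}l_j^2(Y)\le|GV_0|^2.$$

Both bounds are within $Ch$ of $t(q-m+1)$ in $L_1$, and $t(q-m+1)\ge h^2/m$. Thus $\mathrm E|\bar\sigma^2-1|\le C/h$. This proves the lemma when $h$ exceeds a constant depending on $r$ and $\alpha$.

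For bounded $h$, it remains to keep $\bar\sigma^2$ away from zero in probability. Take an $m\times m$ submatrix of $Y$. Then $l_m(Y)$ is at least $m^{-1/2}$ times the least distance from a column of the submatrix to the span of its other columns. Each such distance is conditionally the modulus of a normal variable with variance one. So $\mathrm P\{l_m(Y)\le u\}\le Cu$, whatever $M$. □

Using this $v_0$, construct $g_k$ from each of the other blocks. Define

$$T(v)=\sum_{k=2}^sa_kv_0^{-m_k}g_k(v),\qquad\check\sigma^2=\inf\{v\ge v_0:T(v)\le\kappa\},\tag{21}$$

with $\check\sigma^2=v_0$ if the set is empty. To describe the effect of strong signals, consider also, for $1\le i\le r$, the submodel

$$t_k=t,\qquad r_k=r,\qquad l_i^2(M_k)\ge\sigma^2(tq)^{1/2}\quad\text{for all }k.\tag{22}$$

Put $\epsilon_i=(tq)^{-1/2}s^{-1/(2r+2-2i)}$.

**Theorem 1** *Let $\alpha\in(0,1)$. There are constants $B,\Lambda,\kappa,C$, depending only on $r$ and $\alpha$, such that, under* (1) *and* (3),

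$$\mathrm P\{0\le1-\check\sigma^2/\sigma^2\le C\epsilon\}\ge1-\alpha.$$

*If* (22) *also holds, the same estimator satisfies this bound with $\epsilon_i$ in place of $\epsilon$.*

*Proof* Let $\sigma=1$. Take $B$ from Lemma 3 and any $\Lambda\ge\Lambda_0$. Constants may now depend on $B$ and $\Lambda$. Condition on $Y_1$, in the event of Lemma 3, so that (12) holds for every block.

Let $\mathcal V=\{v:|1-v|\le B/h_1\}$. The polynomial $T-\mathrm ET$ has degree at most $2r+2$. By independence, (7) and (17), its variance is at most $C$ at each point of $\mathcal V$. Lagrange interpolation at equally spaced points gives

$$\mathrm E\sup_{\mathcal V}|T-\mathrm ET|\le C,\qquad\mathrm E\sup_{\mathcal V}\Big|\frac{d}{dv}(T-\mathrm ET)\Big|\le Ch_1.\tag{23}$$

Choose $\kappa$ so that the event $\mathcal G=\{\sup_{\mathcal V}|T-\mathrm ET|\le\kappa\}$ has probability at least $1-\alpha/2$.

By (15), $\mathrm ET(1)=0$. On $\mathcal G$, therefore, $v_0\le\check\sigma^2\le1$, and the function $\mathrm ET$ is at most $2\kappa$ at $\check\sigma^2$. With $\delta=1-\check\sigma^2\in[0,B/h_1]$, inequalities (15) and (16) yield

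$$\sum_{k=1}^sa_k\,\delta h_k\prod_{j<m_k}\min\{1,x_{kj}+\delta h_k\}\le C.\tag{24}$$

The term $k=1$ may be included because it is at most $B$.

Since $\min\{1,\delta h_k\}\ge\delta h_k/B$, (24) and (7) imply $\sum a_k^2(\delta/\epsilon)^{m_k}\le C$. Hence $\delta\le C\epsilon$. Under (22), $a_k=s^{-1/2}$ and the first $i$ factors of each product equal one. Then (24) gives $s^{1/2}(\delta h_1)^{r+1-i}\le C$. □

### 3.2 Examples

*Example 1 (Singular $2\times2$ blocks).* Let $t=q=2$ and $r=1$. Then

$$D(Y_k,-v)=12^{-1/2}\{\det(Y_k)^2-v|Y_k|^2+2v^2\},\qquad\epsilon=(3/s)^{1/4}.$$

The expression in braces has mean $(\sigma^2-v)|M_k|^2+2(\sigma^2-v)^2$. Strong signals give a simple root at $\sigma^2$ and the rate $s^{-1/2}$. Weak signals give a nearly double root and the rate $s^{-1/4}$.

*Example 2 (Multiple affine shrinkage).* Fix $q\ge2$, and let $t_k=t\ge q$ and $r_k=q-1$. The error of $\check\sigma^2$ has order at most $t^{-1/2}s^{-1/(2q)}$. By Remark 1, the worst-case bias of (2) is at least of order $t^{-1/2}$ for every $s$.

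Beran's symmetric affine estimator $\hat M_{\rm sym}(\hat\sigma)$ replaces $\hat l_{kj}$ by $(\hat l_{kj}-\hat\sigma^2t_k/\hat l_{kj})_+$. This is a $2t_k^{1/2}$-Lipschitz function of $\hat\sigma$. Hence

$$p^{-1}|\hat M_{\rm sym}(\check\sigma)-\hat M_{\rm sym}(\sigma)|^2\le4q(\check\sigma-\sigma)^2.$$

With $\check\sigma$, his estimator approaches its known-variance version in probability, even when the blocks stay small.

*Example 3 (Residual degrees of freedom).* The residuals of a linear model form a block with $r_k=0$. If that block has $d$ entries, it contributes $d\epsilon^2/2$ to (4). Thus $s$ blocks of bounded size and rank bound $r$ are worth, in order of magnitude, $s^{1/(r+1)}$ residual degrees of freedom.

## 4 Minimax theory

This section constructs random means of rank less than $m$ that imitate additional Gaussian noise. They reproduce every moment through order $2m$, except in the single direction $e_m$. Isolating that direction gives the rate here and the exact constant in Sect. 5.

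### 4.1 Least favorable priors

Consider one block. Polynomials in $X$ of degree at most $2m$ that are invariant under $O(t)\times O(q)$ are symmetric functions, of degree at most $m$, of the variables $\lambda_j=l_j^2(X)/h^2$. Let $\bar e_j(\lambda)$ be the elementary symmetric functions. On this space, $\mathcal L=\Delta/2$ lowers the degree by one and is determined by

$$\mathcal L\bar e_j=\Big(1-\frac{j-1}t\Big)\Big(1-\frac{j-1}q\Big)\bar e_{j-1},$$

$$\mathcal L(f\tilde f)=f\mathcal L\tilde f+\tilde f\mathcal Lf+\frac4{tq}\sum_j\lambda_j\,\partial_jf\,\partial_j\tilde f.$$

It therefore extends continuously to the compact set of pairs $t,q\in\{m,m+1,\dots,\infty\}$.

The zonal polynomials form a homogeneous basis of the symmetric functions that does not depend on $t$ or $q$. One of them is a multiple of $\bar e_m$. As functions of $X'X$, they lie in inequivalent irreducible representations of $GL(q)$ (Muirhead 1982, Chap. 7). They are thus orthogonal in the Fock inner product, whose complexification is unitarily invariant. Let $\mathcal P$ be the span of the zonal polynomials of degrees $1,\dots,m$ other than $\bar e_m$.

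**Lemma 4** *Fix $m$, positive numbers $z_1,\dots,z_n$, and $\gamma\in(0,1/2]$. There is $K<\infty$ such that, for all $t,q\ge m$, some probability measures $\mu_0,\dots,\mu_n$ on $[0,K]^{m-1}$ satisfy*

$$\mu_0\{\lambda\ne0\}+\sum_{j=1}^{m-1}\int\bar e_j\,d\mu_0\le\gamma,\tag{25}$$

$$\int f\,d\mu_i=\int e^{z_i\mathcal L}f\,d\mu_0,\qquad f\in\mathcal P,\quad1\le i\le n.\tag{26}$$

*Proof* The case $m=1$ is trivial. Let $m\ge2$, and fix $t,q$, possibly infinite. Let the $\mu_i$ range over finitely supported probability measures on $\mathbb R_+^{m-1}$, subject to (25). The differences between the two sides of (26) form a convex subset $\mathcal C$ of the dual of $\mathcal P^n$. We claim that $0$ is interior to $\mathcal C$.

If not, there are $f_1,\dots,f_n\in\mathcal P$, not all zero, with

$$\sum_i\int e^{z_i\mathcal L}f_i\,d\mu_0\le\sum_i\int f_i\,d\mu_i$$

for all such measures. Each $f_i$ is then bounded below on $\mathbb R_+^{m-1}$. After subtracting its infimum, we have $f_i\ge0$ there, and

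$$\sum_i\int e^{z_i\mathcal L}f_i\,d\mu_0\le0\quad\text{whenever }\mu_0\text{ satisfies (25).}\tag{27}$$

We show, by descending induction on $j=m,\dots,1$, that each $f_i$ is a nonnegative combination of $1,\bar e_1,\dots,\bar e_{m-1}$. Suppose that $f_i$ is a nonnegative combination of $\bar e_{j+1},\dots,\bar e_{m-1}$ plus a remainder $\phi_i$ of degree at most $j$. Then $\phi_i=f_i\ge0$ on $\mathbb R_+^{\min\{j,m-1\}}$. The part $\bar\phi_i$ of degree $j$ is nonnegative on the same set. Since $e^{z\mathcal L}\bar e_l\ge0$ for $z>0$, inequality (27) holds for the $\phi_i$.

Take $\lambda\in\mathbb R_+^{j-1}$. Let $\mu_0$ put mass $L^{1/2-j}$ at $L\lambda$ and the rest at $0$. Because $\bar e_l(\lambda)=0$ for $l\ge j$, condition (25) holds for large $L$. Inequality (27) becomes

$$L^{1/2}\sum_i\bar\phi_i(\lambda)+O(1)\le0.$$

Thus every $\bar\phi_i$ vanishes on $\mathbb R_+^{j-1}$, and so is a multiple of $\bar e_j$. For $j=m$, the multiple is zero by the definition of $\mathcal P$. For $j<m$, it is nonnegative because $\bar\phi_i\ge0$ on $\mathbb R_+^j$. This completes the induction step. The final remainder is the constant $f_i(0)\ge0$.

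Now let $\mu_0$ in (27) be the point mass at $0$. Since $(e^{z_i\mathcal L}\bar e_j)(0)>0$, every coefficient vanishes. The original $f_i$ were therefore constants in $\mathcal P$, hence zero. This contradiction proves the claim.

Choose a simplex with vertices in $\mathcal C$ and with $0$ in its interior. If the measures defining the vertices are held fixed, the vertices move continuously with $(t,q)$. Mixtures of those measures therefore solve (25) and (26) throughout a neighborhood of $(t,q)$. Compactness gives a single $K$. □

Put $z_0=0$, and let $\delta>0$ be small. Under hypothesis $i$, let $\sigma^2=1-z_i\delta$. Draw $\lambda$ from $\mu_i$, give $M$ the squared singular values $\delta h^2\lambda_j$, and rotate it on both sides by independent Haar orthogonal matrices. Let $f_i$ now denote the density of $Y$ relative to the law of a standard matrix. Norms in the next lemma are taken under that law. The function $H=D(\cdot,-1)$ then has mean zero and $\|H\|_2=1$.

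**Lemma 5** *There is $K_1$, depending only on $m$, $\gamma$ and the $z_i$, such that, whenever $K_1\delta h\le1$, we have $f_0\ge1/2$, $\|f_0-1\|_2\le2K_1\delta h$, and*

$$\|f_0-f_i-\theta_iH\|_2\le4(K_1\delta h)^{m+1},\qquad\theta_i=J^{1/2}\delta^m\{z_i^m+O(\gamma)\}.\tag{28}$$

*The constant in $O(\gamma)$ depends only on $m$ and $z_i$.*

*Proof* The bound $f_0\ge1/2$ follows from (25). The Hermite transform, which sends $e^{-\Delta/2}f$ to $f$, is an isometry from $\|\cdot\|_2$ to $\|\cdot\|_*$. It sends $f_i$ to

$$\Phi_i(X)=\Psi_i(X)\,e^{-z_i\delta|X|^2/2},\qquad\Psi_i(X)=\mathrm E_i\exp\operatorname{tr}(X'M).$$

The function $\Psi_0e^{z_i\delta|X|^2/2}-\Psi_i$ is invariant. Its Fock inner product with a polynomial $f$ is

$$\mathrm E_0f\big(M+(z_i\delta)^{1/2}G\big)-\mathrm E_if(M).$$

By (26) and homogeneity, this vanishes on constants and on $\mathcal P$. The function therefore has no terms of degree below $2m$. Its term of degree $2m$ is $\theta_ie_m/\|e_m\|_*$, where $\theta_i=\mathrm E_0D(M,z_i\delta)$. The same is then true of $\Phi_0-\Phi_i$. Equations (9) and (25) give the stated form of $\theta_i$.

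To bound the higher terms, use the inequality

$$\|f\tilde f\|_*\le\|f(\sqrt2\,\cdot)\|_*\,\|\tilde f(\sqrt2\,\cdot)\|_* .$$

It holds because restricting $f(\sqrt2X_1)\tilde f(\sqrt2X_2)$ to the subspace $X_1=X_2$ cannot increase the Fock norm. For the Gaussian factor,

$$\|e^{-z_i\delta|\cdot|^2}\|_*^2=(1-4z_i^2\delta^2)^{-h^2/2}.$$

For the other factor, $\|\Psi_i(\sqrt2\,\cdot)\|_*^2=\mathrm E\exp\{2\operatorname{tr}(M'\tilde M)\}$, where $\tilde M$ is an independent copy of $M$. The trace has at most $m^2$ terms. Each is a number in $[0,K\delta h^2]$ times a product $\xi_1\xi_2$, where $\xi_1,\xi_2$ are distributed as coordinates of independent uniform unit vectors in $\mathbb R^t$ and $\mathbb R^q$. Their even moments are at most those of $N(0,1/t)$ and $N(0,1/q)$. Hölder's inequality bounds the expectation by $\{1-(2m^2K\delta h)^2\}^{-1/2}$.

We can thus choose $K_1>\max z_i$ so that every $\|\Phi_i\|_*\le2$ when $K_1\delta h=1$. The part of $\Phi_i$ of degree $2j$ is proportional to $\delta^j$, and parts of different degrees are orthogonal. Both norm bounds follow. □

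### 4.2 The minimax rate

**Theorem 2** *Let $\alpha\in(0,1/2)$. There is $c=c(r,\alpha)>0$ such that every estimator satisfies*

$$\sup\mathrm P\{|\hat\sigma^2/\sigma^2-1|>c\epsilon\}>\alpha,$$

*the supremum being over all $(M,\sigma)$ that obey* (3). *Over the submodel* (22), *the same holds with $\epsilon_i$ in place of $\epsilon$.*

*Proof* Apply Lemma 5 independently to each block, with $n=1$, $z_1=1$, $\gamma=1/2$ and $\delta=b\epsilon$. By (7), $\epsilon h_k\le C$, so the lemma applies when $b$ is small. The chi-squared divergence for block $k$ is at most

$$2\|f_{1k}-f_{0k}\|_2^2\le Cb^2a_k^2.$$

The divergence between the two joint laws is therefore at most $\exp(Cb^2)-1$. For small $b$, their total variation distance is less than $1-2\alpha$. The variances under the two hypotheses are $1$ and $1-b\epsilon$, and no number is within relative error $b\epsilon/3$ of both. This proves the first assertion.

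For the second, let $M_k^\circ$ follow the two priors just constructed, for blocks of size $(t-i)\times(q-i)$ and rank bound $r-i$. The variances are now $1$ and $1-\delta$, with $\delta\asymp b\epsilon_i$. Put

$$M_k=\begin{pmatrix}LI_i+A_{k1}&A_{k2}\\A_{k3}&M_k^\circ+A_{k3}(LI_i+A_{k1})^{-1}A_{k2}\end{pmatrix}.$$

The matrices $A_{kj}$ vanish under the first hypothesis. Under the second, they have independent $N(0,\delta)$ entries. By the Schur complement formula, $\operatorname{rank}(M_k)\le r$.

Let $L\to\infty$. Condition (22) then holds with probability tending to one. Deleting the terms $A_{k3}(LI_i+A_{k1})^{-1}A_{k2}$ changes the law of the data by $o(1)$ in total variation. After this deletion, the first $i$ rows and columns of each block have the same law under both hypotheses and are independent of the rest. The preceding testing bound applies. □

## 5 Exact asymptotic risk

This section treats sequences of models in which all $r_k$ equal a fixed $r\ge1$. Put $m=r+1$ and $\zeta=\epsilon h_1$. By (7), the negligibility condition in the next theorem is equivalent to $\zeta\to0$. It implies that $\epsilon\to0$ and $\max_ka_k\to0$.

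**Theorem 3** *Let $r_k=r\ge1$ be fixed. Let $s$, $q$ and the $t_k$ vary in any manner such that $q,t_k\ge m$ and $\max_kt_k^m/\sum_kt_k^m\to0$. Let $\ell$ be bounded, continuous and nondecreasing, with $\ell(0)=0$. Then*

$$\inf_{\hat\sigma^2}\ \sup\ \mathrm E\,\ell\big(\epsilon^{-1}|\hat\sigma^2/\sigma^2-1|\big)\longrightarrow R_m(\ell),\tag{29}$$

*where the supremum is over all $(M,\sigma)$ that obey* (3), *and*

$$\epsilon=\Big\{\frac1{m+1}\binom qm\sum_{k=1}^s\binom{t_k}m\Big\}^{-1/(2m)}.$$

We may assume that $\ell\le1$. The two halves of the proof follow.

### 5.1 The limit experiment

Fix $0=z_0<z_1<\dots<z_n$. Apply Lemma 5 to every block with $\delta=\epsilon$, letting $\gamma\to0$ so slowly that $K_1\zeta\to0$. Work under hypothesis 0, and put $S_k=H_k(Y_k)/f_{0k}(Y_k)$.

The $S_k$ are independent and have mean zero. Since $f_{0k}\ge1/2$, $\|H_k\|_4\le C$ and $\|f_{0k}-1\|_2\to0$, they satisfy $\mathrm ES_k^2\to1$ and $\mathrm ES_k^4\le C$, uniformly in $k$. Take $\gamma\to0$ slowly enough that $K_1^{m+1}\zeta\to0$ as well. Then (28) and (7) give

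$$\chi_{ik}:=f_{ik}(Y_k)/f_{0k}(Y_k)-1=-a_kz_i^mS_k+a_k\rho_{ik},$$

where the $\rho_{ik}$ have mean zero and $\max_k\|\rho_{ik}\|_2\to0$. Hence $\max_k|\chi_{ik}|\to0$ and $\sum_k\chi_{ik}^2\to z_i^{2m}$ in probability. The log likelihood ratio is therefore

$$\sum_k\log(1+\chi_{ik})=-z_i^m\sum_ka_kS_k-\tfrac12z_i^{2m}+o_P(1).$$

By Lyapunov's theorem, $\sum a_kS_k$ converges in law to $N(0,1)$. The likelihood ratios thus converge jointly to those of the family $\{N(z_i^m,1)\}$. They are uniformly integrable, since their limits have mean one.

Write $\hat z=(1-\hat\sigma^2)/\epsilon$. Under hypothesis $i$, the loss in (29) is $\ell(|\hat z-z_i|/(1-z_i\epsilon))$. This converges to $\ell(|\hat z-z_i|)$ uniformly in $\hat z$. For each prior on the $z_i$, the Bayes risk therefore converges to the Bayes risk in the normal family.

By the minimax theorem (Le Cam 1986, Chap. 2), the supremum of these limits over finitely supported priors is $R_m(\ell)$. That theorem applies on the compact action space $[0,\infty]$, and the added action $\infty$ is useless because it incurs the maximal loss. The lower limit in (29) is thus at least $R_m(\ell)$.

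### 5.2 Attainment

In (6) it suffices to use nondecreasing rules $\tau:\mathbb R\to[0,\infty)$ (Karlin and Rubin 1956). To see this, let $\hat z\ge0$ be any rule, and let $X$ denote the observation. For $a\ge0$, choose $u(a)$ so that $\mathrm P_a\{X>u(a)\}=\mathrm P_a\{\hat z>a\}$. By the Neyman–Pearson lemma, the left side is at most the right under $\mathrm P_z$ for $z<a$, and at least the right for $z>a$. It follows that $u$ is nondecreasing and tends to infinity. Its generalized inverse $\tau$ has both error tails dominated by those of $\hat z$.

Fix such a $\tau$ and a small $\alpha>0$. We choose, in this order, $B$ from Lemma 3, a large $\Lambda$, $\kappa$ as in Theorem 1, and a large $K_2$. All four stay fixed along the sequence of models.

*The estimator.* Form the polynomial $Q(w)=T(\check\sigma^2(1-\epsilon w))$. If $Q(1)>K_2$, or if the coefficient of $w^m$ is not positive, put $\hat\sigma^2=\check\sigma^2$. Otherwise, discard the terms of degree above $m$ and rescale, to obtain a monic polynomial $\bar Q$. Let $w_0$ be the largest real zero of any of its derivatives of orders $1,\dots,m-1$. Define

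$$\hat z=\sup\{z\ge0:z\le\tau(z^m-\bar Q(w_0+z))\},\qquad\hat\sigma^2=\check\sigma^2\{1-\epsilon(w_0+\hat z)\}.\tag{30}$$

This transfer of a monotone rule to a more informative family follows the idea of Lehmann (1988). It has two properties that we need.

First, $w_0$ is a continuous function of $\bar Q$. It is upper semicontinuous because the zeros are locally bounded and limits of real zeros are real zeros. It is lower semicontinuous because the highest derivative that vanishes at $w_0$ has a simple zero there.

Second, all derivatives of $\bar Q$ are nonnegative at $w_0$, so $\bar Q(w_0+z)-z^m$ is nondecreasing for $z\ge0$. The right side of the inequality in (30) is thus nonincreasing in $z$. Consequently,

$$\hat z\text{ lies between }z\text{ and }\tau(z^m-\bar Q(w_0+z))\quad\text{for every }z\ge0.\tag{31}$$

*Local expansion.* Let $\sigma=1$. Take any sequence of means, and condition on any sequence of values $v_0\in[e^{-B/h_1},1]$. The events excluded by Lemma 3 and by $\mathcal G$ cost at most $\alpha$ in risk. Put

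$$F(w)=\sum_{k\ge2}a_k\bar\eta_kD_k(M_k,\epsilon w)=\sum_{j=1}^mF_jw^j,\qquad\xi=v_0^mT(1).$$

The $F_j$ are nonrandom and nonnegative, and $F_m=\sum_{k\ge2}a_k^2\bar\eta_k$. By (15) and the second bound in (23),

$$v_0^mT(1-\epsilon w)=F(w)+\xi+O(\zeta^{1/2}F(1))+O_P(\zeta)\tag{32}$$

uniformly for bounded $w$. Since the degrees are bounded, (32) also holds coefficient by coefficient.

*Strong signals.* Let $\check w=(1-\check\sigma^2)/\epsilon$. On $\mathcal G$, the proof of Theorem 1 gives $0\le\check w\le C$ and $F(\check w)\le C$, with constants that do not depend on $K_2$. Also $Q(1)=T(1-\epsilon(\check w+\check\sigma^2))$, where eventually $\frac12\le\check w+\check\sigma^2\le C$. By (15),

$$cF(1)-\kappa\le Q(1)\le CF(1)+\kappa.$$

Furthermore $F(1)\min\{1,\check w\}^m\le F(\check w)\le C$. We can therefore choose $K_2$ so that $Q(1)>K_2$ forces $\check w\le\alpha$. In that event the loss is at most $\ell(\alpha)$. If $F(1)\to\infty$, this event eventually contains $\mathcal G$.

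*Weak signals.* Passing to a subsequence, we may now assume that $F$ converges to a polynomial $F_\infty$. Inequality (16) gives

$$F(1)\ge c\,\zeta^{-1}\sum_{k\ge2}a_k^2\min\{1,x_{k1}\},$$

so the last sum tends to zero. Let $\xi_0=\sum_{k\ge2}a_kD_k(G_k,-1)$, which converges in law to $N(0,1)$ by Lyapunov's theorem. The summands of $\xi-\xi_0$ are independent and centered. Hence (18) yields

$$|F_m-1|+\|\xi-\xi_0\|_2\le C\Lambda^{-1/2}+o(1),$$

where this $C$ depends only on $r$ and $B$. Choose $\Lambda$ so that, eventually, $F_m\ge1/2$ and $\mathrm P\{|\xi/F_m-\xi_0|>\alpha\}\le\alpha$.

On $\mathcal G$, expansion (32) shows that the coefficient of $w^m$ in $Q$ is positive with probability tending to one, and that

$$\bar Q(w)=\{F_\infty(w+\check w)+\xi\}/F_m+o_P(1)$$

coefficient by coefficient. Let $-z$ be the largest real zero of the derivatives of $F_\infty$ of orders $1,\dots,m-1$. The number $z$ is nonrandom. It is nonnegative because $F_\infty$ has nonnegative coefficients. Continuity of $w_0$ gives

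$$w_0=-\check w-z+o_P(1),\qquad\bar Q(w_0+z)=\xi/F_m+o_P(1).$$

By (31), $\hat z$ is bounded in probability. The estimator in (30) therefore satisfies $(1-\hat\sigma^2)/\epsilon=\hat z-z+o_P(1)$. Outside a further event of probability $\alpha+o(1)$, (31) also gives

$$\ell(|\hat z-z|)\le\ell\big([\tau(z^m-\xi_0+2\alpha)-z]_+\big)+\ell\big([z-\tau(z^m-\xi_0-2\alpha)]_+\big).$$

Each term on the right is a bounded monotone function of $\xi_0$, so its expectation converges to the normal expectation. Removing the shift $\pm2\alpha$ changes that expectation by at most $\alpha$. Since $\ell$ is uniformly continuous, all cases together give

$$\limsup\ \sup\ \mathrm E\,\ell\big(\epsilon^{-1}|\hat\sigma^2/\sigma^2-1|\big)\le\sup_{z\ge0}\mathrm E_z\,\ell(|\tau(X)-z|)+\ell(\alpha)+4\alpha.$$

Letting $\alpha\to0$ and taking the infimum over $\tau$ completes the proof of Theorem 3. □

## References

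Azadkia, M. (2018). Adaptive estimation of noise variance and matrix estimation via USVT algorithm. arXiv:1801.10015.

Beran, R. (2008). Estimating a mean matrix: boosting efficiency by multiple affine shrinkage. *Annals of the Institute of Statistical Mathematics*, *60*, 843–864.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces* (Vol. 1, pp. 317–366). Amsterdam: North-Holland.

Gavish, M., Donoho, D. L. (2014). The optimal hard threshold for singular values is $4/\sqrt3$. *IEEE Transactions on Information Theory*, *60*, 5040–5053.

Gleser, L. J. (1981). Estimation in a multivariate "errors in variables" regression model: large sample results. *Annals of Statistics*, *9*, 24–44.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge: Cambridge University Press.

Karlin, S., Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, *27*, 272–299.

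Kukush, A., Markovsky, I., Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Computational Statistics and Data Analysis*, *47*, 123–147.

Le Cam, L. (1986). *Asymptotic methods in statistical decision theory*. New York: Springer.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics*, *16*, 521–533.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics*, *17*, 722–740.

Muirhead, R. J. (1982). *Aspects of multivariate statistical theory*. New York: Wiley.

Neyman, J., Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, *16*, 1–32.

Rasines, D. G., Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, *110*, 597–614.

Shabalin, A. A., Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. *Journal of Multivariate Analysis*, *118*, 67–76.

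Thépaut, S., Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, *48*, 1981–2007.
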